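\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\csupp}{\operatorname{csupp}}
\newcommand{\interior}{\operatorname{interior}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\sign}{\operatorname{sign}}

\title{Approximation by log-concave distributions:\\
a short proof of existence and continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\"umbgen, Samworth and Schuhmacher proved that a distribution $Q$ on $\R^d$
has a best log-concave approximation, in the sense of maximum likelihood,
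exactly when it has a finite mean and is not concentrated on a hyperplane. We
give a short, self-contained proof of their theorem. Its one geometric
ingredient is that such a $Q$ dominates the uniform distribution on some convex
body in the convex order. The maximizer is then obtained from a parallelogram
identity and Fatou's lemma, with no level set estimates and no selection theorem
for concave functions. The same ingredients give their continuity theorems, by
way of the H\"older bound of Barber and Samworth with an explicit constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Log-concave densities form a nonparametric model in which maximum likelihood
estimation needs no tuning parameter. The estimator was investigated by
\citet{W02} and \citet{DR09}, among others, on the real line, and by
\citet{CSS10} in higher dimensions. Surveys are given by \citet{S18,S25}. Much
of the theory rests on Theorem~2.2 of \citet*{DSS11}, a paper we refer to as
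[DSS]. That theorem identifies all distributions $Q$ on $\R^d$ for which
$\int \log f \,dQ$ has a finite maximum over log-concave densities $f$. Since $Q$
may be discrete or singular, it covers both the estimator and its limit in a
misspecified model.

The existence proofs known to us proceed by compactness. The one in [DSS] uses
five auxiliary results. A volume bound for level sets (Lemma~4.1 there) and a
bound for the $Q$-measure of small convex sets (Lemma~2.1) show that a maximizing
sequence is bounded above. A lemma on halfspace depth (Lemma~2.13) bounds it
below inside the convex support of $Q$. A lemma of \citet{SHD11} supplies a
common exponential envelope, and a selection theorem for concave functions
(Lemma~4.2) produces a limit, with control at boundary points. \citet{CS10} treat
absolutely continuous $Q$ under additional assumptions. They derive similar
bounds and then use Prohorov's theorem and a result on weak limits of
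log-concave densities.

The aim of this paper is a proof which needs none of these results. Let
$X \sim Q$ have a finite mean and not be concentrated on a hyperplane. Jensen's
inequality gives a random vector $U$, uniformly distributed on a convex body,
such that
\begin{equation}
\label{eq:order}
\Ex \phi(X) \le \Ex \phi(U)
\end{equation}
for every concave log-density $\phi$. This bounds the likelihood at once. By a
parallelogram identity, a maximizing sequence is then Cauchy in Hellinger
distance. Such convergence says nothing about Lebesgue null sets, which may carry
all the mass of $Q$. But by (\ref{eq:order}) we may replace $X$ with the
absolutely continuous vector $(1-t)X + tU$ without lowering the likelihood, pass
to the limit, and let $t \downarrow 0$ afterwards.

The parallelogram step is borrowed from information theory. It goes back to
\citet{C75}, and \citet{CM03} used such an argument for reverse projections onto
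log-convex families; see also \citet[Theorem~11]{KS15}. By itself it yields only
a generalized projection, which need not attain the optimum. The body carrying
$U$ is also known: it is the zonoid trimmed region of level $1/2$ of
\citet{KM97}. What appears to be new is the use of (\ref{eq:order}) to obtain
both finiteness and attainment.

Section~\ref{sec:results} states the existence theorem and, as a complement, the
continuity results. All proofs are in Section~\ref{sec:proofs}. For the existence
theorem one needs only Lemma~\ref{lem:zonoid} and the proof which follows it.

\section{Log-concave approximations}
\label{sec:results}

We keep the notation of [DSS]. The class $\Phi$ consists of the concave, upper
semicontinuous functions $\phi : \R^d \to [-\infty,\infty)$ which tend to
$-\infty$ at infinity, and $\dom(\phi) := \{\phi > -\infty\}$. We call
$\phi \in \Phi$ a \emph{log-density} if $\int e^{\phi(x)}\,dx = 1$. For a
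probability distribution $Q$ on $\R^d$ put
\[
L(\phi,Q) := \int \phi \,dQ - \int e^{\phi(x)}\,dx + 1,
\qquad
L(Q) := \sup_{\phi \in \Phi} L(\phi,Q).
\]
Let $\QQ^1$ be the set of all $Q$ with $m(Q) := \int \|x\|\,Q(dx) < \infty$, and
let $\QQ_o$ be the set of all $Q$ with $Q(H) < 1$ for every hyperplane $H$.

The convex support $\csupp(Q)$ is the intersection of all closed convex sets of
$Q$-measure one. It has measure one itself, because a union of open null sets in
$\R^d$ is null. A convex set has empty interior exactly when it lies in a
hyperplane, so $Q \in \QQ_o$ if and only if
$\interior(\csupp(Q)) \ne \varnothing$.

\subsection{Existence and uniqueness}

\begin{Theorem}[{[DSS], Theorem 2.2}]
\label{thm:main}
The value $L(Q)$ equals $-\infty$ for $Q \notin \QQ^1$, equals $+\infty$ for
$Q \in \QQ^1 \setminus \QQ_o$, and is real for $Q \in \QQ_o \cap \QQ^1$. In the
last case $L(\cdot,Q)$ has exactly one maximizer $\psi = \psi(\cdot|Q)$ in
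$\Phi$. It is a log-density, and
\[
\interior(\csupp(Q)) \subseteq \dom(\psi) \subseteq \csupp(Q).
\]
\end{Theorem}

\begin{Remark}[An upper bound]
For $X \sim Q \in \QQ_o \cap \QQ^1$ define
\[
K(Q) := \bigl\{ \Ex(s(X)X) \,:\, s : \R^d \to [-1,1] \text{ measurable},\
\Ex s(X) = 0 \bigr\}.
\]
The proof gives
\begin{equation}
\label{eq:upper}
L(Q) \le -\log \Leb(K(Q)),
\end{equation}
where $\Leb$ is Lebesgue measure. For $d = 1$ the set $K(Q)$ is an interval of
length $2\,\Ex|X - c|$, with $c$ a median of $Q$. So (\ref{eq:upper}) extends
Lemma~3.1 of [DSS] to all dimensions.
\end{Remark}

\subsection{Continuity in $Q$}

The Mallows distance $D_1(Q,Q')$ of $Q,Q' \in \QQ^1$ is the infimum of
$\Ex\|X - X'\|$ over all couplings of $X \sim Q$ and $X' \sim Q'$. Thus
$|\int h \,d(Q - Q')| \le \lambda D_1(Q,Q')$ for $\lambda$-Lipschitz functions
$h$. Moreover, $D_1(Q_n,Q) \to 0$ if and only if $Q_n \to Q$ weakly and
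$m(Q_n) \to m(Q)$ \citep[Theorem~7.12]{V03}. For $Q \in \QQ^1$ let
\[
r(Q) := \min_{\|u\| = 1,\ c \in \R} \int |u^\top x - c| \,Q(dx).
\]
The minimum exists because the integral is continuous and coercive in $(u,c)$.
Hence $r(Q) > 0$ if and only if $Q \in \QQ_o$. Also
$|r(Q) - r(Q')| \le D_1(Q,Q')$. Up to a constant factor, this quantity was used by
\citet{Sa16} in the study of moment measures. We write $\|\cdot\|_p$ for the norm
of $L^p(\R^d)$.

\begin{Theorem}[H\"older continuity]
\label{thm:holder}
For $Q,Q' \in \QQ_o \cap \QQ^1$ let
\[
\eta := \biggl( \frac{3d\,D_1(Q,Q')}{\min\{r(Q),r(Q')\}} \biggr)^{1/2}.
\]
Then
\[
|L(Q) - L(Q')| \le 2\eta + \eta^2
\quad\text{and}\quad
\bigl\| e^{\psi(\cdot|Q)/2} - e^{\psi(\cdot|Q')/2} \bigr\|_2 \le 3\sqrt{\eta}.
\]
\end{Theorem}

\begin{Remark}[The constant]
\citet[Theorem~2]{BS21} bound the latter norm by
$C_d\,(D_1(Q,Q')/\epsilon)^{1/4}$ for some constant $C_d$, and they show that the
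exponent is optimal. Here $\epsilon = \max\{\epsilon_Q,\epsilon_{Q'}\}$, and
$\epsilon_Q = \min_{\|u\|=1} \Ex|u^\top(X - \Ex X)|$ lies between $r(Q)$ and
$2r(Q)$. Theorem~\ref{thm:holder} shows that $C_d = 6d^{1/4}$ is admissible.
Indeed, $\min\{r(Q),r(Q')\} \ge \epsilon/4$ if $D_1(Q,Q') \le \epsilon/4$, and
otherwise the bound exceeds $\sqrt2$. Like these authors, we estimate the
Lipschitz majorants introduced in [DSS]. Lemma~\ref{lem:zonoid} takes the place
of their bounds for moments and for isotropic log-concave densities.
\end{Remark}

From Theorem~\ref{thm:holder} we deduce the two continuity theorems of [DSS].

\begin{Theorem}[{[DSS], Theorem 2.15}]
\label{thm:mallows}
If $Q_n, Q \in \QQ^1$ and $D_1(Q_n,Q) \to 0$, then $L(Q_n) \to L(Q)$. If in
addition $Q \in \QQ_o$, then $Q_n \in \QQ_o$ for large $n$, the densities
$f_n := e^{\psi(\cdot|Q_n)}$ converge to $f := e^{\psi(\cdot|Q)}$ in $L^1(\R^d)$,
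and
\begin{equation}
\label{eq:pointwise}
\begin{aligned}
\limsup_{n \to \infty,\, x \to y} f_n(x) &\le f(y) &&\text{for all } y \in \R^d,\\
\lim_{n \to \infty,\, x \to y} f_n(x) &= f(y) &&\text{for all } y \notin \partial\{f > 0\}.
\end{aligned}
\end{equation}
\end{Theorem}

\begin{Theorem}[{[DSS], Theorem 2.14}]
\label{thm:weak}
If $Q_n, Q \in \QQ_o$ and $Q_n \to Q$ weakly, then $\limsup_n L(Q_n) \le L(Q)$.
The inequalities $\liminf_n L(Q_n) < L(Q)$ and $\limsup_n m(Q_n) > m(Q)$ are
equivalent.
\end{Theorem}

\section{Proofs}
\label{sec:proofs}

We use the following basic facts about convexity; for the first two see
\citet[Sections~6, 7 and~10]{R70}.

\begin{itemize}
\item[(C1)] A convex set has the same interior as its closure, and its boundary
is Lebesgue null. If it contains a ball of radius $r$ and has volume at most $v$,
then its diameter is bounded in terms of $r$, $v$ and $d$ (inscribe a cone).

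\item[(C2)] A concave function which is bounded above is continuous off the
boundary of its domain. Its upper semicontinuous hull is concave and differs from
it only on that boundary. Two log-densities which agree almost everywhere are
identical, since their boundary values are limits along segments from the
interior of the domain.

\item[(C3)] If $\phi$ is concave, $\phi(x_o) \in \R$ and
$\phi(x) \le \phi(x_o) - 1$ for $\|x - x_o\| = R$, then
$\phi(x) \le \phi(x_o) - \|x - x_o\|/R$ for $\|x - x_o\| \ge R$. Hence each
$\phi \in \Phi$ has a majorant $a - b\|x\|$ with $b > 0$.
\end{itemize}

By (C1), a concave, upper semicontinuous $\phi$ with
$0 < \int e^{\phi(x)}\,dx < \infty$ belongs to $\Phi$, because the convex sets
$\{\phi \ge c\}$ have positive, finite volume for all sufficiently negative $c$.

The proof of Theorem~\ref{thm:main} rests on one lemma.

\begin{Lemma}
\label{lem:zonoid}
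Let $X \sim Q \in \QQ_o \cap \QQ^1$ have mean $\mu$. The set $K = K(Q)$ is
bounded, convex and symmetric about $0$, it has nonempty interior, and
\begin{equation}
\label{eq:twopoint}
\phi(\mu + z) + \phi(\mu - z) \ge 2\,\Ex\phi(X)
\qquad\text{for all } z \in K,\ \phi \in \Phi.
\end{equation}
In particular, if $U$ is uniformly distributed on $\mu + K$, then
\textup{(\ref{eq:order})} holds for all $\phi \in \Phi$.
\end{Lemma}

\begin{proof}
The first three properties are clear from the definition. Given a unit vector
$u$, let $c$ be a median of $u^\top X$ and $s(x) := \sign(u^\top x - c)$, where
$\sign(0) \in [-1,1]$ is chosen so that $\Ex s(X) = 0$. Then
$z = \Ex(s(X)X) \in K$ satisfies
\begin{equation}
\label{eq:median}
u^\top z = \Ex|u^\top X - c| > 0.
\end{equation}
As $0 \in K$, no hyperplane contains $K$, so $K$ has interior points.

Now let $z = \Ex(s(X)X)$ be any point of $K$. The probability measures
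$(1 \pm s)\,dQ$ have means $\mu \pm z$. By Jensen's inequality,
$\phi(\mu \pm z) \ge \int \phi\,(1 \pm s)\,dQ$, and adding these two inequalities
gives (\ref{eq:twopoint}). Averaging over $z \in K$ gives (\ref{eq:order}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two infinite cases are treated essentially as in [DSS]. If $m(Q) = \infty$,
then $L(Q) = -\infty$ by (C3). If $Q \in \QQ^1$ is concentrated on
$\{x : u^\top x = c\}$ with $\|u\| = 1$, consider
\begin{equation}
\label{eq:test}
\chi_k(x) := \log k - k|u^\top x - c| - \|x\|.
\end{equation}
Integrating first in direction $u$ shows that $\int e^{\chi_k(x)}\,dx$ is bounded
in $k$, while $\int \chi_k\,dQ = \log k - m(Q)$. So $L(\chi_k,Q) \to \infty$.

From now on let $Q \in \QQ_o \cap \QQ^1$. Take independent $X$ and $U$ as in
Lemma~\ref{lem:zonoid}, and put $v := \Leb(K)$. The function $-\|x\|$ shows that
$L(Q) > -\infty$. If $L(\phi,Q) > -\infty$, then $Q(\dom(\phi)) = 1$, so
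$\dom(\phi)$ has interior points and $I := \int e^{\phi(x)}\,dx > 0$. Subtracting
$\log I$ from $\phi$ raises $L(\phi,Q)$ by $I - 1 - \log I \ge 0$. Hence there are
log-densities $\phi_n$ with $-\infty < \Ex\phi_n(X) \uparrow L(Q)$.

\medskip\noindent
\emph{Upper bounds.} The density of $U$ is at most $1/v$, and for $y \in \R^d$
that of $(y + U)/2$ is at most $2^d/v$. So (\ref{eq:order}), concavity and
Jensen's inequality give
\begin{gather*}
\Ex\phi_n(X) \le \Ex\phi_n(U) \le \log \Ex e^{\phi_n(U)} \le \log(1/v),\\
\frac{\phi_n(y) + \Ex\phi_n(X)}{2} \le \Ex\phi_n\Bigl(\frac{y + U}{2}\Bigr)
\le \log(2^d/v).
\end{gather*}
The first line proves (\ref{eq:upper}), so $L(Q)$ is real. By the second, all
$\phi_n$ are bounded above by one constant $M$.

\medskip\noindent
\emph{The limit.} Let $\phi,\chi \in \Phi$ be $Q$-integrable. Expanding the
square shows that
\begin{equation}
\label{eq:parallelogram}
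\begin{aligned}
\|e^{\phi/2} - e^{\chi/2}\|_2^2
&= 2L\Bigl(\frac{\phi + \chi}{2},Q\Bigr) - L(\phi,Q) - L(\chi,Q)\\
&\le 2L(Q) - L(\phi,Q) - L(\chi,Q).
\end{aligned}
\end{equation}
Thus $(e^{\phi_n/2})_n$ is a Cauchy sequence of unit vectors in $L^2(\R^d)$.
After passing to a subsequence, it converges almost everywhere to a unit vector.
The function $\liminf_n \phi_n$ is concave and at most $M$; let $\psi$ be its
upper semicontinuous hull. Then $\psi \le M$, and by (C2), $\psi$ is concave with
$\phi_n \to \psi$ almost everywhere. Hence $\int e^{\psi(x)}\,dx = 1$, and
therefore $\psi \in \Phi$.

\medskip\noindent
\emph{Attainment.} For $0 < t < 1$ let $X_t := (1-t)X + tU$. By concavity and
(\ref{eq:order}), $\Ex\phi_n(X_t) \ge \Ex\phi_n(X)$. Since $X_t$ has a Lebesgue
density, $\phi_n(X_t) \to \psi(X_t)$ almost surely. All functions involved are at
most $M$, so Fatou's lemma yields
\[
\Ex\psi(X_t) \ge \limsup_{n \to \infty} \Ex\phi_n(X_t) \ge L(Q).
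\]
As $t \downarrow 0$ we have $X_t \to X$. Upper semicontinuity of $\psi$ and
Fatou's lemma now give
\[
L(\psi,Q) = \Ex\psi(X) \ge \limsup_{k \to \infty} \Ex\psi(X_{1/k}) \ge L(Q).
\]

\medskip\noindent
\emph{Uniqueness and domain.} By (\ref{eq:parallelogram}), any maximizer equals
$\psi$ almost everywhere, hence everywhere by (C2). Setting $\psi$ to $-\infty$
outside $\csupp(Q)$ gives a function in $\Phi$ and does not lower $L(\psi,Q)$. So
uniqueness forces $\dom(\psi) \subseteq \csupp(Q)$. Finally,
$Q(\dom(\psi)) = 1$, so the closure of $\dom(\psi)$ contains $\csupp(Q)$, and
(C1) gives $\interior(\csupp(Q)) \subseteq \dom(\psi)$.
\end{proof}

The rest of this section concerns continuity.

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
We may assume that $\eta > 0$, that $\ell := L(Q) \ge L(Q')$ and, after a common
translation, that $Q$ has mean $0$. Write $\psi := \psi(\cdot|Q)$ and
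$r := r(Q)$.

For $y \in \R^d$ and $0 < t < 1$, the function
$x \mapsto \psi((1-t)y + tx) + d\log t$ is a log-density. Its $Q$-integral is at
most $\ell$, so concavity gives $(1-t)\psi(y) + t\ell + d\log t \le \ell$.
Dividing by $1-t$ and letting $t \uparrow 1$, we obtain
\begin{equation}
\label{eq:max}
\psi \le L(Q) + d.
\end{equation}
(For log-concave $Q$ this is a known entropy bound; see \citealp{BM11}.) By
(\ref{eq:median}), $\sup_{z \in K(Q)} u^\top z \ge r$ for every unit vector $u$.
By separation, $K(Q)$ therefore contains all $z$ with $\|z\| < r$. For these $z$,
(\ref{eq:twopoint}) and (\ref{eq:max}) give $\psi(z) \ge \ell - d$, and so
$\psi(z) \ge \psi(y) - 2d$ for every $y$.

Suppose that $\|x - y\| < s$. With $t := s/(r+s)$ and $z := r(x-y)/s$ we have
$\|z\| < r$ and $x/(1 + s/r) = (1-t)y + tz$. Hence
\begin{equation}
\label{eq:dilate}
\psi\Bigl(\frac{x}{1 + s/r}\Bigr) \ge \psi(y) - 2dt \ge \psi(y) - 2ds/r.
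\end{equation}
Put $\lambda := (3d/r)(1 + 1/\eta)$ and
$\phi(x) := \sup_y (\psi(y) - \lambda\|x - y\|)$. This is a concave,
$\lambda$-Lipschitz majorant of $\psi$. By (\ref{eq:dilate}),
\[
e^{\phi(x)}
= \sup_y \int_{\|x-y\|}^\infty \lambda e^{-\lambda s} e^{\psi(y)}\,ds
\le \int_0^\infty \lambda e^{-\lambda s + 2ds/r}\, e^{\psi(x/(1+s/r))}\,ds.
\]
Integrating over $x$ and using $(1 + s/r)^d \le e^{ds/r}$, we find that
\[
\int e^{\phi(x)}\,dx \le \frac{\lambda}{\lambda - 3d/r} = 1 + \eta.
\]
In particular $\phi \in \Phi$. Since $\lambda D_1(Q,Q') \le \eta + \eta^2$,
\[
\ell \ge L(Q') \ge L(\phi,Q') \ge \int \phi\,dQ - \lambda D_1(Q,Q') - \eta
\ge \ell - 2\eta - \eta^2,
\]
which is the first claim. Together with (\ref{eq:parallelogram}) for $Q'$, this
chain also gives $\|e^{\phi/2} - e^{\psi(\cdot|Q')/2}\|_2^2 \le 2\eta + \eta^2$.
From $\phi \ge \psi$ we get
$\|e^{\phi/2} - e^{\psi/2}\|_2^2 \le \int (e^{\phi} - e^{\psi})\,dx \le \eta$. The
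second claim follows from the triangle inequality if $\eta \le 1$, and it is
trivial otherwise.
\end{proof}

For Theorems~\ref{thm:mallows} and~\ref{thm:weak} we have to pass from $L^1$
convergence to pointwise convergence. Results of this kind are due to
\citet{CS10} and \citet{SHD11}. We include a proof, whose first half is the
reflection argument of \citet[Proposition~2]{CS10}.

\begin{Lemma}
\label{lem:pointwise}
Let $f_n$ and $f$ be probability densities with logarithms in $\Phi$. If
$\|f_n - f\|_1 \to 0$, then \textup{(\ref{eq:pointwise})} holds.
\end{Lemma}

\begin{proof}
Let $y$ be an interior point of $\{f > 0\}$ and $0 < c < c' < f(y)$. Choose
$\delta > 0$ with $f \ge c'$ on the ball $B(y,2\delta)$, and put
$B := B(y,\delta)$. If $f_n(x) < c$ for some $x \in B$, then
$\min\{f_n(x+z), f_n(x-z)\} < c$ for all $z$. So $f_n < c$ on at least half of
$B(x,\delta)$, and $\|f_n - f\|_1 \ge (c' - c)\Leb(B)/2$. Hence $f_n \ge c$ on $B$
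for large $n$. This proves $\liminf_{n \to \infty,\, x \to y} f_n(x) \ge f(y)$,
an inequality which is trivial when $f(y) = 0$.

Fix one such pair $(B,c)$, and let $V$ be uniformly distributed on $B$. For
arbitrary $y \in \R^d$, $x_n \to y$, $0 < t < 1$ and large $n$,
\[
f_n(x_n)^{1-t} c^t \le \Ex f_n((1-t)x_n + tV)
\le \Ex f((1-t)x_n + tV) + \frac{\|f_n - f\|_1}{t^d \Leb(B)}.
\]
Let $n \to \infty$ and then $t \downarrow 0$. Upper semicontinuity of $f$ gives
$\limsup_n f_n(x_n) \le f(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mallows}]
If $Q \in \QQ_o$, then $r(Q_n) \to r(Q) > 0$. All claims then follow from
Theorem~\ref{thm:holder}, the inequality
$\|f_n - f\|_1 \le 2\|\sqrt{f_n} - \sqrt{f}\|_2$ and Lemma~\ref{lem:pointwise}.
If $Q \notin \QQ_o$, we use that the functions $\chi_k$ in (\ref{eq:test}) are
Lipschitz. Thus $\liminf_n L(Q_n) \ge \lim_n L(\chi_k,Q_n) = L(\chi_k,Q)$, which
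tends to $\infty$ with $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By weak convergence, $(Q_n)_n$ is tight and $\liminf_n m(Q_n) \ge m(Q)$.

Suppose first that $m(Q) = \infty$. Then the theorem asserts only that
$L(Q_n) \to -\infty$. If this fails, we may assume that $(L(Q_n))_n$ is bounded
below. Then $Q_n \in \QQ^1$, and the sets $K(Q_n)$ have bounded volume by
(\ref{eq:upper}). Moreover $\inf_n r(Q_n) > 0$. For if
$\int |u_n^\top x - c_n|\,Q_n(dx) \to 0$ along a subsequence, with $\|u_n\| = 1$,
then these $c_n$ are bounded by tightness, and a cluster point $(u,c)$ satisfies
$Q\{x : u^\top x = c\} = 1$. Since $K(Q_n)$ contains the open ball of radius
$r(Q_n)$ about $0$, these sets are uniformly bounded by (C1). Now apply
(\ref{eq:median}) to the coordinate directions. The medians are bounded by
tightness, so $(m(Q_n))_n$ is bounded, a contradiction.

Suppose next that $m(Q) < \infty$. It suffices to prove the implication
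\begin{equation}
\label{eq:implication}
\liminf_{n \to \infty} L(Q_n) \ge L(Q)
\quad\Longrightarrow\quad m(Q_n) \to m(Q).
\end{equation}
Indeed, its conclusion implies $L(Q_n) \to L(Q)$ by Theorem~\ref{thm:mallows}.
This gives the asserted equivalence, and it excludes any subsequence along which
$L(Q_n)$ has a limit greater than $L(Q)$.

Assume the hypothesis of (\ref{eq:implication}), so that
$\psi_n := \psi(\cdot|Q_n)$ exists for large $n$. Let $A_n$ be balls about $0$
whose radii tend to infinity so slowly that
$\int_{A_n} \|x\|\,Q_n(dx) \to m(Q)$. Then $p_n := Q_n(A_n) \to 1$, and the
conditional distributions $Q_n' := Q_n(\cdot|A_n)$ satisfy $D_1(Q_n',Q) \to 0$.
The function $h_n := L(Q_n) + d - \psi_n$ is nonnegative by (\ref{eq:max}), and
$\int h_n\,dQ_n = d$. Splitting this integral over $A_n$ and its complement gives
\[
\frac{1}{p_n}\int_{\R^d \setminus A_n} h_n\,dQ_n
+ \bigl( L(Q_n') - L(\psi_n,Q_n') \bigr)
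= L(Q_n') - L(Q_n) + d\,\frac{1 - p_n}{p_n}.
\]
By Theorem~\ref{thm:mallows}, the limit superior of the right-hand side is at
most $0$. Both terms on the left are nonnegative, so both tend to $0$.

Convergence of the second term, (\ref{eq:parallelogram}) for $Q_n'$ and
Theorem~\ref{thm:mallows} show that $e^{\psi_n} \to e^{\psi}$ in $L^1(\R^d)$,
where $\psi := \psi(\cdot|Q)$. Choose $x_o \in \interior(\dom(\psi))$ and $R > 0$
with $\psi \le \psi(x_o) - 2$ on the sphere of radius $R$ about $x_o$. By
Lemma~\ref{lem:pointwise}, $\psi_n \le \psi_n(x_o) - 1$ on this compact set for
large $n$. Then (C3) yields
\[
h_n(x) \ge \psi_n(x_o) - \psi_n(x) \ge \|x\|/(2R)
\qquad\text{for } x \notin A_n \text{ and large } n.
\]
Convergence of the first term now gives
$\int_{\R^d \setminus A_n} \|x\|\,Q_n(dx) \to 0$, whence $m(Q_n) \to m(Q)$.
\end{proof}

\end{document}
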